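\documentclass[11pt]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newlist{parts}{enumerate}{1}
\setlist[parts]{wide=0pt,label={\upshape(\roman*)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\act}{\sigma_{\mathit{active}}^2}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Minimal sample size over all designs and all tests:\\
the M-optimality of balanced ANOVA designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule\medskip
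\begin{small}
\noindent\textbf{Abstract:}\quad
We study the power that can be guaranteed in a normal linear model with unknown
variance when the experimenter chooses both the design and the test. The effect
size is the sum of squared effects relative to the variance, and there are at least two error degrees of
freedom. We prove that no test guarantees more than the power of an $F$-test
whose noncentrality is computed from the harmonic mean of the eigenvalues of the
information matrix. We deduce that a variance balanced design is M-optimal in
the sense of Kiefer (1958) if and only if it is A-optimal. This establishes the
M-optimality of equal group sizes, balanced incomplete block designs, Latin
squares and generalized Youden designs, at every level and every effect size.
For 24 crossed, nested and mixed ANOVA models we obtain, up to rounding, the
minimal number of experimental units over all designs and all tests.

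\medskip
\noindent\textbf{Keywords:}\quad ANOVA. Maximin power. M-optimality. Sample size.

\medskip
\noindent\textbf{MSC\,2020:}\quad 62K05; 62J10; 62C20.
\end{small}
\medskip\hrule

\section{Introduction}

Consider a normal linear model with independent errors of unknown variance
$\sigma^2$, and the null hypothesis $H_0\colon\mu=0$. Here $\mu\in\R^p$ consists of
$p$ linearly independent functions of the mean parameters. The main example is a fixed factor $A$
with effects $\alpha_1,\dots,\alpha_a$ that sum to zero. Then $\mu$ consists of
$p=a-1$ orthonormal contrasts, so that $|\mu|^2=\sum_i\alpha_i^2$.
Fix a level $\alpha\in(0,1)$ and an effect size $\rho>0$. The guaranteed power of
a test $\phi$ is the infimum of its power over all parameters with
$|\mu|\ge\rho\sigma$. The best guarantee available under a design $d$ is
\begin{equation}\label{eq:maximin}
P^*(d)=\sup_{\phi\text{ of level }\alpha}\ \ \inf_{|\mu|\ge\rho\sigma}\ \E\phi .
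\end{equation}
Tests may be randomized. Designs are nonrandomized, that is, each has a given
design matrix.

\citet{SKRR} compute the smallest sample size that guarantees a prescribed power
in a large family of ANOVA models. As is customary, they take the design
to be balanced and the test to be the $F$-test. We ask whether a smaller
experiment could give the same guarantee with another design and another test.

The question goes back to \citet{K58,K59}. He calls a design M-optimal if it
maximizes \eqref{eq:maximin} for all $\alpha$ and $\rho$. (He takes the infimum
over $|\mu|=\rho\sigma$; our results hold for both versions.) Extending
\citet{W43} and \citet{E55}, he proved that the classical symmetrical designs are
optimal for more tractable criteria. Among these, D-optimality concerns the power
infinitesimally close to $H_0$, and E-optimality concerns the guaranteed power
of the $F$-test alone. To our knowledge their M-optimality has remained open,
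even for the one-way model with three groups.

There are two obstacles. First, the classical optimality of the $F$-test
\citep{H41,W42} refers to the contours of its own noncentrality parameter. For an
unbalanced design these are not the spheres in \eqref{eq:maximin}, other tests
can guarantee more power, and no formula for the best test is available. Second,
\citet{K58} showed that symmetrical designs can be beaten by choosing an unbalanced design at
random. Hence a proof cannot rest on averaging the power over relabelings of the treatments.
Recent work on maximin power designs fixes the test statistic
\citep{Wi19,SD20,WS26}. Bounds over all tests for Gaussian means with unequal
variances are given by \citet{LLM12} and \citet{CMS22}. They determine
the detectable effect size up to constant factors, which does not suffice to rank designs.

We obtain the following results.
\begin{itemize}
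\item The guaranteed power of every test under every design is bounded by
a noncentral $F$ probability that involves the harmonic mean of the information
eigenvalues (Theorem~\ref{thm:bound}).
\item A variance balanced design with at least two error degrees of freedom (d.f.) is
M-optimal exactly if it is A-optimal (Theorem~\ref{thm:M}). This answers the
question for the symmetrical designs (Corollary~\ref{cor:sym}).
\item In fixed and mixed ANOVA models, the balanced design with its $F$-test
gives the best guarantee for its number of experimental units
(Theorem~\ref{thm:size}).
\end{itemize}
These results are stated in Section~\ref{sec:main}. Section~\ref{sec:approx}
treats two models whose balanced designs have no exact $F$-test.
Section~\ref{sec:sharp} shows that the harmonic mean cannot be lowered and that the condition on
the d.f.\ cannot be dropped from the bound. Appendix~A contains the proofs.

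\section{Main results}\label{sec:main}

If $\mu$ is not estimable under $d$, then $P^*(d)=\alpha$, and we disregard such
designs. Otherwise let $\sigma^2\Sigma_d$ be the covariance matrix of the least
squares estimator of $\mu$, let $\nu_d$ be the error d.f., and put
\begin{equation*}
h(d)=p/\tr\Sigma_d .
\end{equation*}
Thus $h(d)$ is the harmonic mean of the eigenvalues of the information matrix
$\Sigma_d^{-1}$. A design is A-optimal if it maximizes $h(d)$. It is variance
balanced if $\Sigma_d$ is a multiple of the identity. We write
$P_{p,\nu}(\lambda)$ for the power of the level $\alpha$ $F$-test with d.f.\
$p,\nu$ and noncentrality parameter $\lambda$, where $\nu>0$ may be any real number.

\subsection{The harmonic mean bound}

The $F$-test guarantees the power $P_{p,\nu_d}(e(d)\rho^2)$, where $e(d)$ is the
least eigenvalue of $\Sigma_d^{-1}$. The first theorem limits what can be gained by
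using any other test.

\begin{theorem}\label{thm:bound}
Let $d$ be any design and let $\nu\ge\max(\nu_d,2)$ be real. Then for all
$\alpha\in(0,1)$ and $\rho>0$,
\begin{equation}\label{eq:bound}
P^*(d)\le P_{p,\nu}\bigl(h(d)\,\rho^2\bigr).
\end{equation}
The inequality is strict if $d$ is not variance balanced. If $d$ is variance
balanced and $\nu=\nu_d$, then equality holds and is attained by the $F$-test.
\end{theorem}

The proof is in Appendix~A. It shows that one fixed increasing transformation
turns the power function of every scale invariant test into a supersolution of a linear
elliptic equation. We then compare with an explicit solution.

\begin{example}
In the one-way model with group sizes $n_1,\dots,n_a$ we have
$\tr\Sigma_d=\frac{a-1}{a}\sum_i 1/n_i$. Hence $h(d)$ is the harmonic mean of the
group sizes. For the sizes $(10,20,30)$, the $F$-test guarantees about
$P_{2,57}(12.32\,\rho^2)$, and no test guarantees as much as
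$P_{2,57}(16.37\,\rho^2)$. The sizes $(20,20,20)$ guarantee $P_{2,57}(20\,\rho^2)$.
\end{example}

\subsection{M-optimality}

The second theorem reduces the optimization over all tests, levels and effect
sizes to a comparison of traces.

\begin{theorem}\label{thm:M}
Consider a class of designs with common error d.f.\ $\nu\ge2$, and a variance
balanced design $d^*$ in this class. The following are equivalent.
\begin{parts}
\item The design $d^*$ is A-optimal in the class.
\item The design $d^*$ is M-optimal in the class.
\end{parts}
If these hold, then $P^*(d)<P^*(d^*)$ for all $\alpha$, all $\rho$, and every $d$
in the class with $\Sigma_d\ne\Sigma_{d^*}$.
\end{theorem}

In each of the next three settings, all designs under which $\mu$ is estimable
have the same error d.f. The named designs are variance balanced, and they
are A-optimal by \citet{K58,K75}.

\begin{corollary}\label{cor:sym}
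In the usual additive models, the following designs are M-optimal for testing
the equality of $a$ treatment effects, provided that they have at least two error d.f.
\begin{parts}
\item Equal group sizes, among all one-way designs of the same total size.
\item Balanced incomplete block designs, among all designs with the same number
and size of blocks.
\item Latin squares, Youden squares and generalized Youden designs, among all
designs with the same numbers of rows and columns.
\end{parts}
\end{corollary}

\begin{remark}
\begin{parts}
\item The condition on the d.f.\ excludes just one balanced incomplete block
design, the one with three treatments in three blocks of size two.
\item Some generalized Youden designs with four treatments are not D-optimal
\citep{K75}. They are M-optimal nevertheless. Thus it is the A-criterion,
usually motivated by estimation, that decides whether a variance balanced design is best for guaranteed power.
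\item By reparametrization, Theorem~\ref{thm:bound} covers the alternatives
$\mu^{\top}K\mu\ge\rho^2\sigma^2$ for any positive definite $K$, with
$h(d)=p/\tr(K\Sigma_d)$.
\end{parts}
\end{remark}

\subsection{Minimal sample size}

We turn to the 22 models of \citet[Table~1]{SKRR} in which $A$ is not nested in
another factor. They form the first two parts of Table~\ref{tab:models}. The
symbols $\times$ and $\succ$ stand for crossing and nesting, bold factors are
random, $b,c$ are numbers of levels, and $n$ counts replicates. Random effects and
errors are independent and normal.

\begin{table}[ht]
\caption{Models for Theorems~\ref{thm:size} and~\ref{thm:approx}, with pivot
parameter $k$, number of strata $g$, and denominator d.f.\ $\nu(k)$.}
\label{tab:models}
\centering\smallskip
\begin{tabular}{|l|c|c|c|l|}
\hline
Model & $k$ & $g$ & Type & $\nu(k)$\\
\hline
$A$ & $n$ & $1$ & I & $ag(k-1)$\\
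$A\times B$,\quad $A\succ B$ & $n$ & $b$ & I &\\
the five three-way models with fixed $A,B,C$ & $n$ & $bc$ & I &\\
$A\succ\bB$,\quad $A\succ\bB\succ C$,\quad $(A\succ\bB)\times C$,\quad $A\succ\bB\succ\bC$ & $b$ & $1$ & I &\\
$A\succ B\succ\bC$,\quad $(A\times B)\succ\bC$ & $c$ & $b$ & I &\\
\hline
$A\times\bB$,\quad $A\times\bB\times C$,\quad $(A\times\bB)\succ C$,\quad $A\times(\bB\succ C)$ & $b$ & $1$ & II & $(a-1)g(k-1)$\\
$(A\times\bB)\succ\bC$,\quad $A\times(\bB\succ\bC)$ & $b$ & $1$ & II &\\
$(A\succ B)\times\bC$ & $c$ & $1$ & II &\\
$A\times(B\succ\bC)$ & $c$ & $b$ & II &\\
\hline
$A\times\bB\times\bC$ & $b$ & $1$ & II & $(a-1)(k-1)$\\
$(A\succ\bB)\times\bC$ & $c$ & $1$ & II &\\
\hline
\end{tabular}
\end{table}

Let $k$ be the ``pivot'' parameter of \citet{SKRR}. The pivot factor is the
factor whose levels are counted by $k$, where replicates count as a factor. The
level combinations of the fixed factors other than $A$ in which it is nested are
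called strata. There are $g$ of them. By \citet[Theorem~2.1]{SKRR}, the $F$-test of the
balanced design has d.f.\ $a-1$ and $\nu(k)$ and noncentrality parameter
$gk\sum_i\alpha_i^2/T$. Here $T$ is a linear combination of variance components
with coefficients in $(0,1]$. Let $\act\ge T$ be the sum of these components.
In this subsection the power is to be guaranteed for all parameters with
\begin{equation}\label{eq:alt}
\sum_i\alpha_i^2\ge\rho^2\act ,
\end{equation}
and the level must hold for all values of the variance components.

We admit every design that respects the nesting. The levels of the fixed factors
are given. The numbers of levels of the random factors are free, and cells may be
unequally replicated or empty. In a model of type~I, a \emph{unit} is an
observed level of the pivot factor; if the pivot is $n$, it is one
observation. In a model of type~II the levels of the pivot factor are called
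blocks, and a \emph{unit} is an observed combination of a block and a level of
$A$. The balanced design has $agk$ units.

\begin{theorem}\label{thm:size}
Consider one of the 22 models, and let $k$ be a real number with $\nu(k)\ge2$.
\begin{parts}
\item For every design with at most $agk$ units and every test of level $\alpha$,
the guaranteed power on \eqref{eq:alt} is at most
\begin{equation}\label{eq:size}
P_{a-1,\nu(k)}(gk\rho^2).
\end{equation}
If $k$ is an integer, this value is attained by the balanced design with its $F$-test.
\item If \eqref{eq:size} equals the required power $P_0$, then the minimal number
of units with which some design and some test guarantee $P_0$ lies between $agk$
and $ag\lceil k\rceil$.
\end{parts}
\end{theorem}

The proofs of Theorems~\ref{thm:M} and~\ref{thm:size} are in Appendix~A.

\begin{remark}\label{rem:size}
\begin{parts}
\item A design has at least as many observations as units. If no fixed factor
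varies within a unit, then \eqref{eq:size} is attained with one observation per
unit. In these models the theorem also gives the minimal number of observations.
\item \citet{SKRR} prescribe a range $\alpha_{\max}-\alpha_{\min}=\delta$ and
use the sharp inequality $\sum_i\alpha_i^2\ge\delta^2/2$. Their guaranteed power is
\eqref{eq:size} with $\rho^2=\delta^2/(2\act)$, and it is valid on the whole set
\eqref{eq:alt}. Our optimality statement refers to this set. We do not claim that
the $F$-test is optimal on the smaller set defined by the range.
\end{parts}
\end{remark}

\section{Models without exact $F$-test}\label{sec:approx}

For the balanced designs of the last two models in Table~\ref{tab:models},
\citet[Section~3]{SKRR} use approximate tests and simulate the power. Once all
designs are admitted, these models have an exact solution. Put, respectively,
\begin{equation*}
\act=\sigma_{\alpha\beta}^2+\sigma_{\alpha\gamma}^2+\sigma_{\alpha\beta\gamma}^2+\sigma^2,
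\qquad
\act=\sigma_{\beta(\alpha)}^2+\sigma_{\alpha\gamma}^2+\sigma_{\beta\gamma(\alpha)}^2+\sigma^2 .
\end{equation*}
The \emph{diagonal design} takes one observation at each level combination
$(i,j,j)$ of $(A,B,C)$, for $i\le a$ and $j\le k$.

\begin{theorem}\label{thm:approx}
Theorem~\ref{thm:size} holds for $A\times\bB\times\bC$ and
$(A\succ\bB)\times\bC$, with the diagonal design and the randomized block
$F$-test in place of the balanced design and its $F$-test.
\end{theorem}

\begin{example}
Let $a=6$, $\alpha=0.05$, $\rho^2=1/2$ and $P_0=0.9$. By
\citet[Example~2.10]{SKRR}, the least integer $k$ with
$P_{5,5(k-1)}(k/2)\ge0.9$ is $35$. Hence in each of the models $A\times\bB$,
$A\times\bB\times\bC$ and $(A\succ\bB)\times\bC$, a total of $210$ observations
guarantees $P_0$, whatever the variance components are. With $204$ observations or
fewer, no design and no test does so.
\end{example}

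\section{Sharpness of the bound}\label{sec:sharp}

Although \eqref{eq:bound} is strict for every design that is not variance balanced,
its constant is best possible for each such design.

\begin{theorem}\label{thm:sharp}
Let $d$ be a design with $\nu_d\ge1$.
\begin{parts}
\item If $0<h'<h(d)$, then $P^*(d)>P_{p,\nu_d}(h'\rho^2)$ for some $\alpha$ and $\rho$.
\item If $\nu_d=1$ and $d$ is not variance balanced, then
$P^*(d)>P_{p,1}(h(d)\rho^2)$ for some $\alpha$ and $\rho$.
\end{parts}
\end{theorem}

\begin{remark}
Part~(i) with $h'=e(d)$ shows that for every design that is not variance
balanced, the $F$-test can be beaten for some $\alpha$ and $\rho$. Part~(ii) shows that
Theorem~\ref{thm:bound} is false for $\nu=1$. It does not decide whether a
symmetrical design with one error d.f.\ is M-optimal, and we leave this case open.
\end{remark}

\section{Conclusions}

With at least two error d.f., the best guaranteed power of a design lies between two
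values of the same $F$ power function. The lower value comes from the least
eigenvalue of the information matrix, the upper value from the harmonic mean of
the eigenvalues. For a variance balanced design they coincide, and the design is
M-optimal exactly if it is A-optimal. For the sum of squares effect size, the usual
calculation for balanced ANOVA models therefore gives, up to rounding, the
least number of experimental units that any design and any test require.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

We rotate $\mu$ so that $\Sigma=\Sigma_d$ is diagonal. In the canonical form of the
linear model, a sufficient statistic consists of independent variables
\begin{equation*}
X\sim N_p(\xi,\sigma^2I),\qquad W\sim\sigma^2\chi^2_{\nu_d},\qquad Y\sim N(\eta,\sigma^2I),
\end{equation*}
where $\xi=\Sigma^{-1/2}\mu$ and the nuisance vector $\eta$ is unrestricted. With
$\theta=\xi/\sigma$ we have $|\mu|^2/\sigma^2=\theta^{\top}\Sigma\theta$.
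For an upper bound on $P^*(d)$ we may assume $W\sim\sigma^2\chi^2_\nu$ with any real
$\nu\ge\nu_d$, since multiplication by an independent
$\mathrm{Beta}(\nu_d/2,(\nu-\nu_d)/2)$ variable, possibly degenerate, restores the original law.
Throughout, $G\sim N_p(0,I)$.

We use the weak compactness of tests: in a dominated model, every sequence of
tests has a subsequence whose power functions converge pointwise to the power
function of a test \citep[Theorem~A.5.1]{LR05}. In particular, the supremum in
\eqref{eq:maximin} is attained. The first lemma is the Hunt--Stein argument
\citep[Section~8.5]{LR05}.

\begin{lemma}\label{lem:inv}
For every test $\phi(X,W,Y)$ of level $\alpha$ there is a test $\psi(X,W)$ whose
power is a function $\pi(\theta)$ of $\theta$ alone, such that $\pi(0)\le\alpha$
and $\pi(\theta)\ge\inf_{\sigma,\eta}\E_{\sigma\theta,\sigma,\eta}\,\phi$.
\end{lemma}

\begin{proof}
With a standard normal vector $G'$ of the dimension of $Y$, let
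\begin{equation*}
\psi_L(x,w)=\frac1{\log L}\int_1^L\E\,\phi(sx,s^2w,L^2G')\,\frac{ds}{s}.
\end{equation*}
If $L>\max(\sigma,1)$ and $s\le L$, then the law of $L^2G'$ is a mixture over $\eta$ of the laws
$N(\eta,s^2\sigma^2I)$. So the power of $\psi_L$ at $(\xi,\sigma)$ is an
average of powers of $\phi$ at points $(s\xi,s\sigma,\eta)$. It changes by at
most $2|\log t|/\log L$ if $(\xi,\sigma)$ is multiplied by $t>0$. Take a weak
limit as $L\to\infty$.
\end{proof}

The level $\alpha$ $F$-test rejects if $(1-\kappa)|X|^2>\kappa W$, where
$\kappa\in(0,1)$ is the upper $\alpha$-quantile of $\mathrm{Beta}(p/2,\nu/2)$.
Write $P=P_{p,\nu}$ and define
\begin{equation*}
\D=\Delta+\kappa\,\theta\cdot\nabla,\qquad
\Psi_{s,r}(y)={}_1F_1\Bigl(-\frac s2;\frac r2;-\frac{\kappa y}2\Bigr),\qquad
\Psi=\Psi_{\nu,p},\qquad f=\Psi_{\nu-2,p+4}.
\end{equation*}
Comparing the coefficients of the power series gives
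\begin{gather}
4y\Psi_{s,r}''+2(r+\kappa y)\Psi_{s,r}'=\kappa s\,\Psi_{s,r},\label{eq:ode}\\
\Psi_{s,r}'=\frac{\kappa s}{2r}\Psi_{s-2,r+2},\qquad
\Psi_{s,r}=\Psi_{s,r+2}+\frac{2y}{r}\Psi_{s,r+2}'.\label{eq:contig}
\end{gather}
Kummer's transformation reads
$\Psi_{s,r}(y)=e^{-\kappa y/2}\,{}_1F_1(\frac{r+s}2;\frac r2;\frac{\kappa y}2)$.
Hence $\Psi_{s,r}>0$ on $[0,\infty)$ if $r>0$ and $r+s>0$. In particular
$\Psi$, $\Psi'$ and $f$ are positive there. By \eqref{eq:ode},
\begin{equation}\label{eq:radial}
\D\,\Psi(|\theta|^2)=\kappa\nu\,\Psi(|\theta|^2).
\end{equation}
The power $P(y)$ is the Poisson$(y/2)$ mixture of the numbers
$1-I_\kappa(p/2+j,\nu/2)$, $j\ge0$, where $I_\kappa$ is the regularized incomplete beta
function. From
$I_\kappa(s,t)-I_\kappa(s+1,t)=\kappa^s(1-\kappa)^t/(s\,\mathrm B(s,t))$ we obtain
\begin{equation}\label{eq:Pprime}
P'(y)=c_1e^{-y/2}\,{}_1F_1\Bigl(\frac{p+\nu}2;\frac p2+1;\frac{\kappa y}2\Bigr)
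=c_2\,e^{-(1-\kappa)y/2}\,\Psi'(y),
\end{equation}
with constants $c_1,c_2>0$. Therefore $\Gamma=\Psi\circ P^{-1}$ is smooth and
strictly increasing on an open interval that contains $[\alpha,1)$. We have
$\Gamma(\alpha)=1$ and $\Gamma'(P(y))=e^{(1-\kappa)y/2}/c_2$, so that
\begin{equation}\label{eq:Gamma}
\frac{\Gamma''(P(y))}{\Gamma'(P(y))}=\frac{1-\kappa}{2P'(y)} .
\end{equation}

The next lemma is the key step. Bounding derivatives of a power function by the
Neyman--Pearson lemma is classical at the null point, see \citet{I51}. We
do so at every point, and use a comparison of experiments to make the resulting inequality linear.

\begin{lemma}\label{lem:pde}
Let $\nu\ge2$, and let $\psi(X,W)$ be a test whose power $\pi$ depends only on
$\theta$. Then $N=\Gamma\circ\pi$ satisfies
\begin{equation}\label{eq:pde}
\D N(\theta)\le\kappa\nu\,N(\theta)
\end{equation}
at every $\theta$ with $\alpha\le\pi(\theta)<1$. If $\pi(0)=\alpha$,
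$\nabla\pi(0)=0$ and equality holds at $\theta=0$, then $\psi$ equals the $F$-test
almost everywhere.
\end{lemma}

\begin{proof}
Fix $\theta$, let $\pi_0=\pi(\theta)$, and define $y_0\ge0$ by $P(y_0)=\pi_0$.

\emph{Step 1: a family of bounds.}
Take $\sigma=1$ and $X=\theta+G$. Differentiating the power $\pi(\xi/\sigma)$ under
the integral sign, with respect to $\xi$ and to $\sigma$, gives
\begin{equation*}
\nabla\pi=\E[\psi G],\qquad \Delta\pi=\E[\psi(|G|^2-p)],\qquad
-\theta\cdot\nabla\pi=\E[\psi(|G|^2-p+W-\nu)].
\end{equation*}
For $z\in\R^p$ put $Z=(1-\kappa)|G+z|^2-\kappa W$. Then
\begin{equation*}
\D\pi+2(1-\kappa)\,z\cdot\nabla\pi=\E[\psi\,(Z-\E Z)].
\end{equation*}
With independent summands, let
\begin{equation*}
Z_y=(1-\kappa)\chi^2_p(y)-\kappa\chi^2_\nu,\qquad
Z_y^+=(1-\kappa)\chi^2_{p+2}(y)-\kappa\chi^2_\nu ,
\end{equation*}
where $y$ is the noncentrality parameter. The variable $Z$ has the law of $Z_{|z|^2}$. Since
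$\psi Z\le(Z-c)_++c\psi$ for every real $c$, we get
\begin{equation}\label{eq:NP}
\D\pi+2(1-\kappa)\,z\cdot\nabla\pi\le K(|z|^2),\qquad
K(y)=\min_{c}\bigl\{\E(Z_y-c)_++c\pi_0\bigr\}-\pi_0\E Z_y .
\end{equation}
As $Z_y$ has a positive density on $\R$, the minimizer $c(y)$ is unique. It is
given by $\PP(Z_y>c(y))=\pi_0$, it is continuous in $y$, and $c(y_0)=0$.

\emph{Step 2: $K$ is concave.}
By the Poisson mixture representation,
\begin{equation}\label{eq:poisson}
\frac{d}{dy}\E\,v(\chi^2_p(y))=\tfrac12\bigl[\E\,v(\chi^2_{p+2}(y))-\E\,v(\chi^2_p(y))\bigr]
\end{equation}
for measurable $v$ of at most linear growth. For Lipschitz $v$ the right-hand side
equals $\E\,v'(\chi^2_{p+2}(y))$, because
$\E\,v(x+\chi_2^2)-v(x)=2\,\E\,v'(x+\chi^2_2)$. The envelope theorem now gives
\begin{equation}\label{eq:Kprime}
K'(y)=(1-\kappa)\bigl[\PP(Z_y^+>c(y))-\pi_0\bigr].
\end{equation}

The density ratio of $\chi^2_{p+2}(y)$ to $\chi^2_p(y)$ is increasing. Indeed,
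at $x>0$ it is proportional to $x$ if $y=0$. For $y>0$ it is proportional to
$\sum_j j\,b_jx^j/\sum_j b_jx^j$, where $b_j=(y/4)^j/(j!\,(p/2)_j)$.
Since $\nu\ge2$, the density of $-\kappa\chi^2_\nu$ is log-concave. Convolution
with a log-concave density preserves an increasing density ratio, by the
composition formula for totally positive kernels \citep{Ka68}. Hence rejecting
above $c(y)$ is a most powerful test of size $\pi_0$ for the law of $Z_y$ against
the law of $Z_y^+$.

Let $y'>y$. Then $Z_{y'}$ and $Z_{y'}^+$ have the laws of $Z_y+J$ and $Z_y^++J$,
with the same independent variable $J$. Namely, $J$ is $1-\kappa$ times a sum of a
Poisson$((y'-y)/2)$ number of independent $\chi_2^2$ variables. Adding $J$ and
rejecting above $c(y')$ is thus another test of size $\pi_0$ in the problem with
index $y$. It follows that
\begin{equation*}
\PP(Z_{y'}^+>c(y'))\le\PP(Z_y^+>c(y)).
\end{equation*}
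So $K'$ is nonincreasing.

\emph{Step 3: linearization.}
We have $P(y)=\PP(Z_y>0)$. Thus \eqref{eq:poisson} and \eqref{eq:Kprime} give
$K'(y_0)=2(1-\kappa)P'(y_0)$, and by concavity
\begin{equation*}
K(|z|^2)\le K(y_0)+2(1-\kappa)P'(y_0)\,(|z|^2-y_0).
\end{equation*}
Insert this in \eqref{eq:NP} and choose $z=\nabla\pi/(2P'(y_0))$. The result is
\begin{equation}\label{eq:tangent}
\D\pi+\frac{1-\kappa}{2P'(y_0)}\,|\nabla\pi|^2\le K(y_0)-2(1-\kappa)\,y_0P'(y_0).
\end{equation}
By \eqref{eq:Gamma}, the left-hand side is $\D N(\theta)/\Gamma'(\pi_0)$.

The right-hand side depends on $\psi$ and $\theta$ only through $y_0$. To
evaluate it, apply the same steps to the $F$-test at a point $\theta'$ with
$|\theta'|^2=y_0$. Its power function is $P(|\cdot|^2)$, so $z=\theta'$, and the
test is the indicator of $Z>0=c(y_0)$. Hence \eqref{eq:NP} and
\eqref{eq:tangent} are equalities for this test. By \eqref{eq:radial}, the right-hand side of
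\eqref{eq:tangent} therefore equals $\kappa\nu\Psi(y_0)/\Gamma'(\pi_0)$. Since
$\Psi(y_0)=N(\theta)$, this proves \eqref{eq:pde}.

In the stated case of equality we have $\theta=z=0$ and $y_0=0$. Then
$\E[\psi Z]=\E Z_+$ with $Z=(1-\kappa)|X|^2-\kappa W$, so that $\psi$ is the
indicator of $Z>0$ almost everywhere.
\end{proof}

The harmonic mean enters through the following comparison function.

\begin{lemma}\label{lem:barrier}
Let $\nu\ge2$ and $\lambda>0$, and let $\omega_1,\dots,\omega_p>0$ have sum $p$. There
is a smooth function $H$ on $\R^p$ such that $\D H=\kappa\nu H$, $H(0)=1$, and
$H(\theta)\le\Psi(\lambda)$ whenever $\sum_i\omega_i\theta_i^2=\lambda$.
\end{lemma}

\begin{proof}
The quadratic form $Q(\theta)=\sum_i(\omega_i-1)\theta_i^2$ is harmonic. Define
\begin{equation*}
H(\theta)=\Psi(y)+\frac{\Psi'(\lambda)}{f(\lambda)}\,f(y)\,Q(\theta),\qquad y=|\theta|^2 .
\end{equation*}
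Then $H(0)=1$. From $\Delta Q=0$, $\theta\cdot\nabla Q=2Q$ and \eqref{eq:ode} we get
\begin{equation*}
\D(fQ)=\bigl[4yf''+2(p+4+\kappa y)f'+2\kappa f\bigr]Q=\kappa\nu fQ .
\end{equation*}
Together with \eqref{eq:radial} this gives $\D H=\kappa\nu H$.

We claim that $\ell=f'/f$ is nonnegative and nonincreasing on $[0,\infty)$. If
$\nu=2$, then $f=1$ and $\ell=0$. If $\nu>2$, then $\ell>0$ by \eqref{eq:contig} and
Kummer's transformation. Equation \eqref{eq:ode} becomes
$4y(\ell'+\ell^2)+2(p+4+\kappa y)\ell=\kappa(\nu-2)$, and differentiation gives
\begin{equation*}
4y\ell''+(2p+12+2\kappa y+8y\ell)\,\ell'=-4\ell^2-2\kappa\ell<0 .
\end{equation*}
Thus $\ell'(0)<0$. At a first positive zero of $\ell'$ we would have
$\ell''\ge0$, which contradicts the last display. This proves the claim.

On the ellipsoid we have $Q=\lambda-y$, so there $H$ equals
\begin{equation*}
\Phi(y)=\Psi(y)+\frac{\Psi'(\lambda)}{f(\lambda)}\,f(y)(\lambda-y).
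\end{equation*}
Put $t=2/(p+2)<1$ and $c_0=\kappa\nu/(2p)$. By \eqref{eq:contig} we have
$\Psi'(y)=c_0f(y)(1+ty\ell(y))$, and hence
\begin{equation*}
\frac{\Phi'(y)}{c_0f(y)}
=t\lambda\bigl(\ell(y)-\ell(\lambda)\bigr)
+\bigl(1-t+t\lambda\ell(\lambda)\bigr)\,\ell(y)\,(\lambda-y).
\end{equation*}
Both terms are nonnegative for $y\le\lambda$ and nonpositive for $y\ge\lambda$.
Therefore $\Phi(y)\le\Phi(\lambda)=\Psi(\lambda)$ for all $y\ge0$.
\end{proof}

We shall use the weak maximum principle in the following form
\citep[Corollary~3.2]{GT01}. Let $v$ be $C^2$ in a bounded open set and
continuous on its closure. If $\D v\le qv$ in the set for a constant $q\ge0$, and $v\ge0$ on
the boundary, then $v\ge0$ in the set.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bound}}]
Put $\lambda=h(d)\rho^2$, $\omega_i=h(d)\Sigma_{ii}$, and
$\Omega=\{\theta:\sum_i\omega_i\theta_i^2<\lambda\}$. Then $\sum_i\omega_i=p$, and
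$\partial\Omega$ is the contour $|\mu|=\rho\sigma$. Apply Lemma~\ref{lem:inv} to a
test that attains $P^*(d)$. We obtain a test $\psi$ whose power function $\pi$ is smooth and satisfies
\begin{equation*}
\pi(0)\le\alpha,\qquad \min_{\partial\Omega}\pi\ge P^*(d)\ge\alpha .
\end{equation*}
All distributions of the model have the same null sets, so $0<\pi<1$ everywhere.

The test $\psi$ may be biased. Let $\alpha'\in(0,\alpha]$ be the minimum of $\pi$ on
$\overline\Omega$, attained at $\theta_0$. In this proof we form $\kappa$, $P$,
$\D$, $\Psi$, $\Gamma$ and $H$ with the level $\alpha'$, while $P_{p,\nu}$ still refers to
the level $\alpha$. By Lemma~\ref{lem:pde}, the function $N=\Gamma\circ\pi$ satisfies
$\D N\le\kappa\nu N$ in $\Omega$, and $N(\theta_0)=1$.

Let $u\in C^2(\overline\Omega)\cap C^\infty(\Omega)$ be the unique solution of
\begin{equation*}
\D u=\kappa\nu u\ \text{ in }\Omega,\qquad u=1\ \text{ on }\partial\Omega ,
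\end{equation*}
see \citet[Theorems~6.14 and~6.17]{GT01}. We show that $u$ is smallest at the origin.
By uniqueness, $u$ is even in each coordinate. By the maximum principle,
$0\le u\le1$. So on $\partial\Omega$ the gradient of $u$ is a nonnegative multiple
of the outer normal. It follows that $\partial_iu\ge0$ on the boundary of
$\Omega\cap\{\theta_i>0\}$. Since $\D(\partial_iu)=\kappa(\nu-1)\,\partial_iu$, the
maximum principle gives $\partial_iu\ge0$ throughout this set. Hence $u\ge u(0)$
on $\overline\Omega$.

Let $N_*=\min_{\partial\Omega}N$. The maximum principle, applied to
$N-N_*u$ and to $\Psi(\lambda)u-H$, gives
\begin{equation}\label{eq:compare}
N\ge N_*u\ \text{ on }\overline\Omega,\qquad \Psi(\lambda)\,u(0)\ge H(0)=1 .
\end{equation}
Consequently
\begin{equation*}
1=N(\theta_0)\ge N_*u(\theta_0)\ge N_*u(0)\ge N_*/\Psi(\lambda).
\end{equation*}
Since $\Gamma$ is increasing, we conclude that
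\begin{equation}\label{eq:chain}
P^*(d)\le\min_{\partial\Omega}\pi\le P(\lambda)\le P_{p,\nu}(\lambda),
\end{equation}
which is \eqref{eq:bound}.

Suppose that equality holds throughout \eqref{eq:chain}. The power of the $F$-test
is strictly increasing in the level, so $\alpha'=\alpha$. Then $\pi(0)=\alpha$ is
an interior minimum, and $\nabla\pi(0)=0$ and $N(0)=1$. Also $N_*=\Psi(\lambda)$.
By \eqref{eq:compare}, the nonnegative function $N-N_*u$ vanishes at the origin, so
its Laplacian is nonnegative there. This gives
$\D N(0)\ge\kappa\nu N_*u(0)=\kappa\nu N(0)$. By Lemma~\ref{lem:pde}, $\psi$ is the
$F$-test. Its least power on $\partial\Omega$ is $P(\lambda/\max_i\omega_i)$.
Thus $\max_i\omega_i=1$, all $\omega_i$ equal $1$, and $d$ is variance balanced.

Finally, if $d$ is variance balanced, then $e(d)=h(d)$ and the $F$-test guarantees
$P_{p,\nu_d}(\lambda)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
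Let $\nu=\nu_d$. For $t$ in the simplex $\{t_i\ge0,\ \sum_it_i=1\}$ put
$q_t(x)=\sum_it_ix_i^2$. Consider the test that rejects if
$\varepsilon q_t(X)>W$, with $\varepsilon$ chosen to give level $\alpha$. The
center $t^0$ of the simplex gives the $F$-test. The power $\pi_t(\theta)$ is
nondecreasing in each $|\theta_i|$. So the guaranteed power is its minimum on the
ellipsoid $\theta^{\top}\Sigma\theta=\rho^2$.

There is a constant $c>0$ with
$cx^{\nu/2}(1-x/2)\le\PP(\chi^2_\nu<x)\le cx^{\nu/2}$ for all $x\ge0$. As
$\alpha\to0$ we have $\varepsilon\to0$, and hence, uniformly on compact sets,
\begin{equation}\label{eq:limit}
\frac{\pi_t(\theta)}{\alpha}\longrightarrow
m_t(\theta)=\frac{\E\,q_t(G+\theta)^{\nu/2}}{\E\,q_t(G)^{\nu/2}} .
\end{equation}

(i) The function $m_t$ is smooth and even in each coordinate, so
\begin{equation*}
m_t(\theta)=1+\frac\nu2\sum_iJ_i(t)\,\theta_i^2+O(|\theta|^4),\qquad
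J_i(t)=\frac{\E[q_t(G)^{\nu/2}(G_i^2-1)]}{\nu\,\E\,q_t(G)^{\nu/2}} .
\end{equation*}
We have $J_i\ge0$ because $q_t(G)$ is nondecreasing in $G_i^2$. We have $\sum_iJ_i=1$ by
homogeneity, and $J_i(t)=0$ if $t_i=0$. Thus $J=(J_1,\dots,J_p)$ is a continuous
map of the simplex that sends each face into itself. By a standard consequence of
Brouwer's theorem, such a map is onto. Choose $t$ with
$J_i(t)=\Sigma_{ii}/\tr\Sigma$. Then on the ellipsoid
\begin{equation*}
m_t(\theta)=1+\frac{\nu}{2p}\,h(d)\rho^2+O(\rho^4),
\end{equation*}
whereas $m_{t^0}(\theta)=1+\frac{\nu}{2p}h'\rho^2+O(\rho^4)$ for
$|\theta|^2=h'\rho^2$. Take $\rho$ small and then, using \eqref{eq:limit}, $\alpha$ small.

(ii) Choose $t_i=\Sigma_{ii}/\tr\Sigma$, so that $t\ne t^0$, and let $\lambda=h(d)\rho^2$. On the
ellipsoid $q_t(\theta)=\lambda/p$. Jensen's inequality gives
\begin{equation*}
m_t(\theta)\ge\frac{\sqrt{\lambda/p}}{\E\sqrt{q_t(G)}}\ \text{ on the ellipsoid},
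\qquad
m_{t^0}(\theta)\le\frac{\sqrt{1+\lambda/p}}{\E\sqrt{q_{t^0}(G)}}\ \text{ for }|\theta|^2=\lambda .
\end{equation*}
The function $t\mapsto\E\sqrt{q_t(G)}$ is symmetric and strictly concave, so the
first denominator is smaller than the second. Take $\rho$ large and then $\alpha$ small.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:M}}]
By Theorem~\ref{thm:bound}, $P^*(d^*)=P_{p,\nu}(h(d^*)\rho^2)$. If $d^*$ is
A-optimal, then $P^*(d)\le P_{p,\nu}(h(d)\rho^2)\le P^*(d^*)$ for every $d$ in the
class. Equality requires that $d$ is variance balanced and $h(d)=h(d^*)$, that
is, $\Sigma_d=\Sigma_{d^*}$. If $h(d)>h(d^*)$ for some $d$, then
Theorem~\ref{thm:sharp}(i) with $h'=h(d^*)$ shows that $d^*$ is not M-optimal.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:size} and~\ref{thm:approx}}]
Let a design with $m\le agk$ units be given, and a level $\alpha$ test $\phi$
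that guarantees a power $P_1>\alpha$.

\emph{Reduction to a fixed model.}
Consider the auxiliary model with one independent observation
$N(\mu_{is},\tau^2)$ for each unit at level $i$ of $A$ in stratum $s$. The
$\mu_{is}$ and $\tau>0$ are unrestricted, and
$\alpha_i=\bar\mu_{i\cdot}-\bar\mu_{\cdot\cdot}$. If the pivot is $n$, this is the original
model. Otherwise we generate data of the original design as follows. Give each
observation the value of its unit and add an independent $N(0,L^{-2})$ error. For
type~II, also add an independent $N(0,L^2)$ effect for each block. These data follow
the original model, with unit variance component $\tau^2$, error variance $L^{-2}$,
block variance component $L^2$ for type~II, and all remaining variance components zero. The
effects involving fixed factors that vary within units are zero as well. The block component is not
active, so $\act=\tau^2+L^{-2}$.

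Let $\phi_L$ be the expectation of $\phi$ over the added variables. It is a level
$\alpha$ test in the auxiliary model, with power at least $P_1$ if
$\sum_i\alpha_i^2\ge\rho^2(\tau^2+L^{-2})$. A weak limit as $L\to\infty$ has level
$\alpha$ and, by continuity of its power, guarantees $P_1$ for
$\sum_i\alpha_i^2\ge\rho^2\tau^2$. For type~II, adding a fixed vector $\gamma$ of block
effects to the data changes $\phi_L$ by at most the total variation distance
between $N(\gamma,L^2I)$ and $N(0,L^2I)$, which tends to zero. So the limit test
keeps its level and its guarantee if arbitrary fixed block effects are included in
the auxiliary model, and we include them.

We now have a fixed linear model with a design $d$ such that $P^*(d)\ge P_1>\alpha$.
In particular, the $\alpha_i$ are estimable.

\emph{Type I.}
Let $m_{is}$ be the number of units in cell $(i,s)$. Estimability forces all
$m_{is}\ge1$. Hence $\nu_d=m-ag\le\nu(k)$ and
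\begin{equation*}
\tr\Sigma_d=\frac{a-1}{ag^2}\sum_{i,s}\frac1{m_{is}}\ge\frac{a(a-1)}m .
\end{equation*}

\emph{Type II.}
Stratum $s$ is a binary block design with $m_s$ units in $q_s\ge m_s/a$ blocks.
Its intrablock information matrix $C_s$ has trace $m_s-q_s\le m_s(a-1)/a$. Each
stratum is connected. Otherwise a nonconstant vector $(\mu_{is})_i$ could be
absorbed by the block effects, and the $\alpha_i$ would not be estimable. Hence
$\nu_d=\sum_s(m_s-q_s-a+1)\le\nu(k)$. With Moore--Penrose inverses $C_s^+$, we get
\begin{equation*}
\tr\Sigma_d=\frac1{g^2}\sum_s\tr C_s^+
\ge\frac1{g^2}\sum_s\frac{(a-1)^2}{\tr C_s}
\ge\frac{a(a-1)}{g^2}\sum_s\frac1{m_s}\ge\frac{a(a-1)}m .
\end{equation*}

In both cases $h(d)\le m/a$, and Theorem~\ref{thm:bound} gives
$P_1\le P_{a-1,\nu(k)}(m\rho^2/a)$. This is at most \eqref{eq:size}, and strictly
less if $m<agk$.

\emph{Attainment.}
Let $k$ be an integer. In the 22 models, the $F$-test of the balanced design has
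noncentrality parameter at least $gk\rho^2$ on \eqref{eq:alt}, because $T\le\act$. In
the two remaining models, the observation $(i,j,j)$ of the diagonal design is the sum of
$\alpha_i$, a term depending only on $j$, and an error. These errors are
independent $N(0,\act)$. So the randomized block $F$-test is exact, with d.f.\
$a-1$ and $(a-1)(k-1)$ and noncentrality parameter $k\sum_i\alpha_i^2/\act$.
This proves part~(i).

The function $P_{p,\nu}(\lambda)$ is nondecreasing in $\nu$. Indeed, the proof of Theorem~\ref{thm:bound} applies
to the canonical form with $\Sigma=I$ and any real $\nu_d>0$, and it gives
$P_{p,\nu_d}\le P_{p,\nu}$ for $\nu\ge\max(\nu_d,2)$. So \eqref{eq:size} increases with $k$, and
$ag\lceil k\rceil$ units suffice in part~(ii). Fewer than $agk$ units do not
suffice, by the strict inequality above.
\end{proof}

\end{document}
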